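# An Adaptive Controller With Maximal Domain of Attraction for the Averaged Buck-Boost Converter With a Subcritical Constant Power Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies voltage regulation for the lossless average model of a buck-boost converter with a constant power load and a duty ratio confined to $[0,1]$. The known adaptive passivity-based designs guarantee local stability. We determine exactly the set of states from which regulation is possible, and construct an explicit adaptive state feedback that attracts this entire set. The result holds for every unknown constant power below a critical value, at which stabilization is impossible. The adaptation gain is arbitrary, and the estimate is initialized at an upper bound on the power, for instance the critical value. The controller uses a relay at low voltages, and no locally Lipschitz controller can attain the same domain. We also give a sharp condition for tolerating load variations in a subcritical interval. Finally, with noise-free data, voltage measurement alone attains the maximal domain for every constant noncritical power.

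**Keywords:** Buck-boost converter; constant power load; domain of attraction; input saturation; immersion and invariance

## 1. Introduction

A converter that supplies tightly regulated electronics sees a constant power load (CPL). Such a load draws more current as its voltage falls, so a large disturbance can end in voltage collapse. It is therefore important to know which states and load changes a controller can recover from, and whether another controller could do better.

For the buck-boost converter, He, Ortega, Machado and Li (2017) combined passivity-based control with an immersion and invariance (I&I) estimator of the power. They proved local asymptotic stability of the adaptive loop. Their estimate of the domain of attraction is a sufficiently small sublevel set, obtained for known power, and the bounds on the duty ratio are not enforced. He et al. (2018) derived a simpler energy-shaping law, and Soriano-Rangel et al. (2019) validated a locally stabilizing design experimentally. The voltage-feedback laws for this converter in Cisneros et al. (2025) and He, Liu and Zhang (2026) assume that the load current increases with voltage at the set point, which excludes a pure CPL. An adaptive observer for unknown CPLs is given in He et al. (2024).

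A second line of work builds switching curves from the on and off trajectories of the circuit. It goes back to Burns and Wilson (1976), and was applied to CPLs by Onwuchekwa (2011) and Anun et al. (2015). We borrow this viewpoint, and the general principle that extremal trajectories bound the admissible set of a constrained system (De Doná and Lévine, 2013). To our knowledge, the largest domain of attraction has not previously been attained for this converter with unknown power.

The contributions are the following.

1. An exact description of the set $\mathcal R_D$ of states from which regulation is possible, for every normalized power $D$ other than a critical value $D_c$.
2. One adaptive state feedback, with a fixed initial estimate, whose domain of attraction is $\mathcal R_D$ for every $D\in(0,D_c)$. This is the main result, Proposition 4.1. The interval strictly contains the loads for which the proof of He et al. (2017) can apply.
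3. A sharp condition on an interval of subcritical loads under which arbitrary load variations in that interval cause no collapse.
4. A voltage-only controller that attains $\mathcal R_D$ for every constant $D\ne D_c$ when measurements are exact.

Section 2 presents the model and the limits that apply to all controllers. Section 3 gives the controller, and Section 4 makes it adaptive. Section 5 contains an example and Section 6 concludes. The closed-loop estimates are proved in the appendix.

## 2. System Model, Problem Formulation and Recoverability Analysis

### 2.1 Model of the converter with a CPL

In continuous conduction, the average model is

$$L\frac{di}{dt}=-(1-u)v+uE,\qquad C\frac{dv}{dt}=(1-u)i-\frac Pv .$$

Here $i$ is the inductor current, $v$ the output voltage, $E$ the source voltage, $P$ the load power and $u$ the duty ratio. Following He et al. (2017), put

$$x_1=\frac iE\sqrt{\frac LC},\qquad x_2=\frac vE,\qquad D=\frac P{E^2}\sqrt{\frac LC},$$

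and measure time in units of $\sqrt{LC}$. With $s:=1-u$ the model becomes

$$\dot x_1=1-s(1+x_2),\qquad \dot x_2=sx_1-\frac D{x_2}. \tag{1}$$

A control is *admissible* if it is measurable and $s(t)\in[0,1]$.

### 2.2 Control problem formulation

**Assumption 1.** The parameters $L,C,E$ are known. Unless otherwise stated, $D>0$ is constant and unknown.

**Assumption 2.** Both states are measured. This is dropped in Section 4.3.

Fix a set point $x_{2\star}>0$. The corresponding equilibrium and the *critical power* are

$$x_\star=x_\star(D):=\Big(D+\frac D{x_{2\star}},\ x_{2\star}\Big),\qquad D_c:=x_{2\star}^{3/2}.$$

We seek an admissible feedback with two features.

- **(F1)** The equilibrium $x_\star$ is locally exponentially stable.
- **(F2)** If some admissible control steers $x(0)\in\mathbb R^2_{>0}$ to $x_\star$ asymptotically, then so does the feedback, without leaving $\mathbb R^2_{>0}$.

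### 2.3 The recoverable set

Define

$$\rho(x_2):=\sqrt{x_2}\,(1+x_2),\qquad y:=\tfrac12\big(x_1^2+(1+x_2)^2\big),$$

and, for a load level $\ell>0$,

$$c_\ell:=\ell^{2/3},\qquad p_\ell:=(\rho(c_\ell),c_\ell),\qquad z_\ell:=x_1-\ell-\frac\ell{x_2}.$$

The curve $z_\ell=0$ consists of the assignable equilibria for load $\ell$, and it contains $p_\ell$. The function $y$ is the classical flat output of the converter. It satisfies $\dot y=z_D$ for every control.

Let $w_\ell(x_2)=\ell$ for $x_2\ge c_\ell$. For $x_2\le c_\ell$, let $w_\ell$ solve

$$w'=\frac\ell{x_2^2}-\frac{x_2}{w},\qquad w(c_\ell)=\ell .$$

The function $w-x_2^3/\ell$ vanishes at $c_\ell$ and has derivative $-3x_2^2/\ell$ at each of its zeros. It is therefore positive to the left of $c_\ell$, which gives $w'>0$ there. Thus $x_2^3/\ell<w_\ell<\ell$ for $x_2<c_\ell$, and the solution exists on all of $(0,c_\ell]$.

Now set

$$b_\ell(x_2):=\begin{cases}\ell+\frac32\ell^{1/3}-\dfrac{x_2^2}{2\ell},&x_2\ge c_\ell,\\[2mm] \dfrac\ell{x_2}+w_\ell(x_2),&x_2\le c_\ell,\end{cases}$$

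$$m_\ell:=x_1-b_\ell(x_2),\qquad \mathcal R_\ell:=\{x\in\mathbb R^2_{>0}\mid m_\ell>0\}. \tag{2}$$

The function $b_\ell$ is $C^1$, with $b_\ell'=-x_2/w_\ell<0$ and $b_\ell(c_\ell)=\rho(c_\ell)$. Its graph consists of the two trajectories that arrive at $p_\ell$ with $u=1$ and with $u=0$. Direct substitution gives

$$m_\ell-z_\ell=\begin{cases}\dfrac{(x_2-c_\ell)^2(x_2+2c_\ell)}{2\ell x_2},&x_2\ge c_\ell,\\[2mm] \ell-w_\ell,&x_2\le c_\ell,\end{cases} \tag{3}$$

which is positive for $x_2\ne c_\ell$. Along (1), even for time-varying $D$,

$$w_\ell\,\dot m_\ell=\ell-D+\begin{cases}sx_2z_\ell,&x_2\ge c_\ell,\\ sx_2m_\ell-(1-s)(\ell-w_\ell),&x_2\le c_\ell.\end{cases} \tag{4}$$

**Proposition 2.1.** Consider (1) on the half-plane $x_2>0$, with constant $D>0$ and any admissible control. Let $m_0:=m_D(x(0))$.

- **P1:** If $m_0\le0$, then $m_D(x(t))\le m_0$ as long as the solution exists.
- **P2:** If $m_0<0$, the voltage reaches zero no later than time $y(0)/|m_0|$.
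- **P3:** If $D\ne D_c$, no solution starting in $\mathbb R^2_{>0}\setminus\mathcal R_D$ converges to $x_\star$. If $D=D_c$, no admissible controller makes $x_\star$ stable.

*Proof.* Equations (3) and (4) give $\dot m_D\le(sx_2/w_D)\,m_D$, so P1 follows from Gronwall's inequality.

If $m_0<0$, then $\dot y=z_D\le m_D\le m_0$. Since $y>0$, the solution ceases to exist by the stated time. It is bounded and $x_2^2$ has bounded derivative, so $x_2\to0$.

By (3), $m_D(x_\star)>0$ when $D\ne D_c$, and P1 gives the first part of P3. When $D=D_c$ we have $x_\star=p_D$. Every neighbourhood of this point contains states to which P2 applies. ∎

**Remark 1 (a discontinuity is necessary).** Suppose a locally Lipschitz admissible controller on the orthant attracts all of $\mathcal R_D$ to $x_\star$, where $D\neq D_c$. The controller may be dynamic, with initial state depending continuously on $x(0)$. By P1, solutions from $\mathcal R_D$ keep $m_D>0$. By continuous dependence, solutions starting on $m_D=0$ then have $\dot m_D(0)\ge0$. On this curve, (4) forces the initial control to be $s=0$ for $x_2>c_D$ and $s=1$ for $x_2<c_D$. This contradicts continuity at $p_D$.

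**Remark 2 (range of the earlier design).** The energy function $H_d$ of He et al. (2017) solves $XH_d=-z_D$, where $X=-x_2\partial_{x_1}+2x_1\partial_{x_2}$. At a critical point of $H_d$, its Hessian in the direction $X$ therefore equals

$$X(XH_d)=x_2-\frac{2Dx_1}{x_2^2}.$$

Their proof requires a positive definite Hessian at $x_\star$. For any choice of gains, this is possible only if

$$D^2<\frac{x_{2\star}^4}{2(1+x_{2\star})}. \tag{5}$$

The right-hand side is less than $D_c^2/2$.

## 3. A Controller With Maximal Domain of Attraction

The design rests on the observation that all the points $p_\ell$ lie on one curve, $x_1=\rho(x_2)$, which does not depend on the load. A relay on this curve applies the control required in Remark 1 for all loads at once. We use the curve as a current reference at low voltage, and join it to the estimated equilibrium by a parabola.

Choose a gain $k>1$ and two ratings $0\le D_-\le D_+<D_c$ such that

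$$\frac{x_{2\star}^2}2+D_+D_-\Big(1+\frac1{x_{2\star}}\Big)>D_+^2+\frac32D_+^{4/3}. \tag{6}$$

The choice $D_-=D_+=0$ is always allowed. For $D_+>0$, condition (6) says that $m_{D_+}(x_\star(D_-))>0$.

Given an estimate $\hat D$, define

$$d:=\min\{\max\{\hat D,D_-\},D_c\},\qquad a:=\max\{d,D_+\},\qquad h(x_2):=\tfrac12(x_2^2-c_a^2).$$

Thus $d$ is the clipped estimate, and $a$ is the largest load against which the controller protects. In all results below, $a>0$. Set

$$\theta:=\frac{\rho(c_a)-d(1+1/x_{2\star})}{h(x_{2\star})},\qquad \kappa:=ka\,\frac{1-d\theta}{1-a\theta}.$$

When $a=d$ these reduce to

$$\theta=\frac{2d^{1/3}}{x_{2\star}(x_{2\star}+c_d)},\qquad \kappa=kd,$$

and the reduced forms are also used at $d=D_c$. The current reference and its error are

$$r(x_2):=\begin{cases}\rho(x_2),&x_2\le c_a,\\ \rho(c_a)-\theta h(x_2),&x_2>c_a,\end{cases}\qquad e:=x_1-r(x_2).$$

Finally, put

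$$N:=1-d\theta+\frac{\kappa e}h,\qquad \Delta:=1+x_2-\theta x_1x_2,\qquad \bar s:=\frac{1+\min\{x_1,x_2\}}{1+x_2}.$$

The controller is $u=1-s$, with

$$s=\begin{cases}0,&x_2\le c_a,\ e<0,\\ 1,&x_2\le c_a,\ e>0,\\ \min\{\bar s,\ N_+/\Delta_+\},&x_2>c_a.\end{cases} \tag{7}$$

Here $N_+$ and $\Delta_+$ are positive parts, and a positive number divided by zero is $+\infty$. Lemma A.1 shows that $0/0$ does not occur, and that (7) is locally Lipschitz off the closed set

$$\Sigma:=\{(x,\hat D)\mid x_2\le c_a,\ x_1=\rho(x_2)\}.$$

On $\Sigma$ we allow any $s\in[0,1]$. The closed loop is then a locally bounded differential inclusion with compact convex values, upper semicontinuous in the state and measurable in time. Its solutions exist and can be continued while they remain in a compact subset of the domain (Filippov, 1988, §7). Our statements hold for *every* solution, including sliding ones.

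For known $D>D_c$ we use a separate relay. Let

$$\zeta(x_2):=\frac{(x_2-x_{2\star})(c_D-x_2)}{\rho(c_D)},\qquad \sigma:=z_D-\zeta(x_2),$$

and set

$$s=1\ \text{ if } x_2<c_D \text{ and } \sigma<0,\qquad s=0\ \text{ if } x_2\ge c_D\text{ or }\sigma>0, \tag{8}$$

with $s\in[0,1]$ otherwise.

**Proposition 3.1.** Let $D\ne D_c$ be known. If $D<D_c$, apply (7) with $D_\pm=0$ and $\hat D\equiv D$. If $D>D_c$, apply (8). Then $x_\star$ is locally exponentially stable, and every solution starting in $\mathcal R_D$ remains there and converges to $x_\star$.

*Proof.* For $D<D_c$, use Lemmas A.2 and A.3 with $\ell=D$.

Let $D>D_c$ and write $c=c_D>x_{2\star}$. For $x_2<c$ we have $\dot\sigma=-(1-s)A+sB$, where

$$A=\frac{c^3}{x_2^3}-1-\frac{D\zeta'}{x_2},\qquad B=x_2\Big[(1+A)\Big(1+\frac{z_D}D\Big)-1\Big].$$

Since $D<\rho(c)$, we have $D\zeta'<2(c-x_2)$. Together with $c^3/x_2^3-1\ge3(c-x_2)/x_2$, this gives $1+A>c/x_2$, so $A>0$. On $\sigma=0$,

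$$z_D>-\frac{c(c-x_2)}{\rho(c)}>-\frac{D(c-x_2)}c .$$

Hence $1+z_D/D>x_2/c$ and $B>0$ there. The curve $\sigma=0$, $0<x_2<c$, is therefore an attracting sliding curve in the orthant. On it $s=A/(A+B)$ and

$$\dot x_2=-\frac{\zeta(x_2)}{A+B},$$

so $x_2\to x_{2\star}$ exponentially.

It remains to show that the curve is reached from $\mathcal R_D$.

- If $x_2\ge c$, then $s=0$ and $m_D$ is constant. The solution crosses $x_2=c$ with $\sigma=m_D>0$.
- If $x_2<c$ and $\sigma>0$, the control $s=0$ increases $x_1$. It would drive $x_2$ to $0$ and $\sigma$ to $-\infty$ in finite time, so $\sigma=0$ is met first.
- If $x_2<c$ and $\sigma<0$, then $s=1$, $m_D$ increases by (4), and $\dot x_2>m_D$. Since $\sigma=m_D>0$ at $x_2=c$, again $\sigma=0$ is met first.

Near $x_\star$ the reaching time is $O(|\sigma|)$, which gives local exponential stability. All these solutions stay in the orthant, and hence in $\mathcal R_D$ by Proposition 2.1. ∎

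Thus, for $D\ne D_c$, the set $\mathcal R_D$ is exactly the set of recoverable states.

## 4. Adaptive Control Using an Immersion and Invariance Power Estimator

### 4.1 Unknown constant power

We use the I&I estimator of He et al. (2017) without change:

$$\hat D=D_I-\tfrac12\gamma x_2^2,\qquad \dot D_I=\gamma\,(sx_1x_2-\hat D),\qquad\gamma>0. \tag{9}$$

For every control and every bounded measurable load, it satisfies

$$\dot{\hat D}=-\gamma(\hat D-D). \tag{10}$$

**Proposition 4.1 (main result).** Consider (1), (7) and (9) under Assumptions 1 and 2. Take any $k>1$, any $\gamma>0$, and ratings satisfying (6). Let $D\in[D_-,D_c)$, with $D>0$.

- **P1:** The equilibrium $(x,\hat D)=(x_\star,D)$ is locally exponentially stable.
- **P2:** Suppose $D\le\max\{D_+,\hat D(0)\}$. Every solution with $x(0)\in\mathcal R_D$ remains in $\mathcal R_D$, converges exponentially to $(x_\star,D)$, and avoids $\Sigma$ after a finite time. With $\bar a:=\sup_ta(t)\le D_c$, it satisfies
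$$0<x_1(t)\le\max\{x_1(0),\ \bar a+\bar a^{1/3}\},\qquad x_2(t)\ge\min\{x_2(0),\ D^{2/3}\}.$$
- **P3:** From any other state in $\mathbb R^2_{>0}$, no admissible control achieves convergence to $x_\star$, even if $D$ is known.

In particular, the single controller with $D_\pm=0$ and $\hat D(0)=D_c$ achieves (F1) and (F2) for every $D\in(0,D_c)$.

*Proof.* Take $V,\alpha,\beta$ from Lemma A.3(i). By (10), near the equilibrium,

$$\frac{d}{dt}\Big(V+\frac\beta\gamma(\hat D-D)^2\Big)\le-\alpha V-\beta(\hat D-D)^2 .$$

This proves P1.

For P2 we claim that $a(t)\ge D$ for all $t$. This is immediate if $D\le D_+$. Otherwise $\hat D(0)\ge D$, and (10) gives $\hat D(t)\ge D$. Lemma A.2 with $\ell=D$ now gives invariance and the bounds, and Lemma A.3(ii) gives convergence. The convergence is exponential by P1. The limit is not in the closed set $\Sigma$, so the solution eventually avoids it.

P3 is part of Proposition 2.1. ∎

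### 4.2 Time-varying power

Nonzero ratings protect against load increases that the estimator has not yet detected.

**Proposition 4.2.** Let $0\le D_-\le D_+<D_c$, with $D_+>0$.

- **P1:** Suppose (6) holds, and apply (7), (9) with any $k>1$, $\gamma>0$ and $\hat D(0)$. The set $\mathcal R_{D_+}$ contains $x_\star(D)$ for every positive $D\in[D_-,D_+]$. For every measurable load $D(t)\in[D_-,D_+]$, solutions starting in this set remain in it, are bounded, and satisfy $x_2(t)\ge\min\{x_2(0),D_+^{2/3}\}$. If $D(t)\to D_\infty>0$, then $x(t)\to x_\star(D_\infty)$.
- **P2:** If (6) fails, no admissible control recovers from a load step from $D_-$ to $D_+$ applied at $x_\star(D_-)$.

*Proof.* The quantity $m_{D_+}(x_\star(D))$ increases with $D$, so the inclusion follows from (6). Since $a\ge D_+$, Lemma A.2 applies with $\ell=D_+$. If $D(t)\to D_\infty$, then $\hat D\to D_\infty$ by (10), and Lemma A.3(ii) applies. If (6) fails, then $m_{D_+}(x_\star(D_-))\le0<m_{D_+}(x_\star(D_+))$, and P2 follows from P1 of Proposition 2.1. ∎

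So if the full upward step is recoverable by any control, the law (7) avoids collapse for every load profile in the interval, however slow the estimator is.

### 4.3 Removing the current measurement

The next result treats the initial current as an unknown parameter, as in the observers of Ortega et al. (2015) and He et al. (2024). It needs no excitation assumption.

**Proposition 4.3.** Under Assumption 1, there is one causal admissible controller, using only exact measurements of $x_2$, with the following property. For every constant $D>0$ with $D\ne D_c$, all solutions starting in $\mathcal R_D$ remain there and converge exponentially to $x_\star$. Moreover, $\sup_t|x(t)-x_\star|\to0$ as $x(0)\to x_\star$.

*Proof.* Generate $\dot\xi=1-s(1+x_2)$ with $\xi(0)=0$, so that $x_1=x_1(0)+\xi$ at all times. Start with the constant input $s_\star=1/(1+x_{2\star})$. Integrating $x_2\dot x_2=s_\star x_1x_2-D$ gives

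$$\tfrac12\big(x_2(t)^2-x_2(0)^2\big)-s_\star\int_0^t\xi x_2=x_1(0)\,s_\star\int_0^tx_2-Dt. \tag{11}$$

If $x_2$ is constant on an initial interval, then so is $x_1$ by (1), and hence $x(0)=x_\star$. In that case the controller keeps $s_\star$ forever.

Otherwise the regressors $\int_0^tx_2$ and $t$ are linearly independent on every initial interval. Least squares applied to (11) then returns $x_1(0)$ and $D$ exactly at each $t>0$. Let $t_0$ be the first time at which $t=1$ or

$$|x(t)-x(0)|=\tfrac12\operatorname{dist}\big(x(0),\ \partial\mathcal R_D\cup\{x_\star\}\big).$$

This time is positive and is determined causally from the voltage. On $[0,t_0]$ we have $x\in\mathcal R_D$ and $|x-x_\star|\le\frac32|x(0)-x_\star|$. From $t_0$ on, apply Proposition 3.1 with the identified power and the reconstructed current. ∎

This construction depends on exact data. The window $t_0$ has no uniform lower bound, and $\xi$ is an open-loop integrator. We make no claim for it under noise or load changes.

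## 5. Numerical Example

We evaluate the formulas for the parameters of He et al. (2017): $E=10$ V, $L=470\,\mu$H, $C=500\,\mu$F, a set point of $40$ V, and $P=61.25$ W. Then $x_{2\star}=4$ and $D=0.59384$.

**Domain of attraction.** The point $p_D$ corresponds to about $14.8$ A and $7.07$ V. Above this voltage, $\mathcal R_D$ is given approximately by $i>19.13-0.0868\,v^2$, in amperes and volts. Every state with positive current and $v>14.85$ V is therefore recovered.

**Range of constant loads.** The critical power $D_c=8$ corresponds to $825$ W. The bound (5) corresponds to $522$ W.

**Load steps.** Condition (6) holds for $(D_-,D_+)=(0,2)$, which covers all load profiles between $0$ and $206$ W. With $D_-=0.59384$, it holds for $D_+=2.27$ and fails for $D_+=2.28$. The controller with $D_+=2.27$ thus recovers from a step from $61.25$ W to $234$ W. A step to $236$ W causes collapse under every admissible control.

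## 6. Conclusions

For the lossless average model with noncritical load, the recoverable states are those lying beyond one on-trajectory and one off-trajectory. The two trajectories meet on a curve that does not depend on the load. Using that curve as a current reference gives an adaptive controller that attains the whole recoverable set for every subcritical constant power, when the estimate starts at an upper bound. The same structure attains the exact limit on load variations in a subcritical interval.

Parasitic losses, finite switching frequency and measurement noise are not covered. A noise-tolerant version of Proposition 4.3 remains open.

## Appendix A. Analysis of the Controller (7)

Throughout, $k>1$, condition (6) holds, and $a>0$.

If $a=d$, then $a\theta=2c_a^2/[x_{2\star}(x_{2\star}+c_a)]$. If $d<a=D_+$, then $\theta>0$ because $\rho(c_a)=a(1+1/c_a)$, and by (6)

$$1-a\theta=\frac{a\,m_a(x_\star(d))}{h(x_{2\star})}>0 .$$

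In both cases,

$$0<a\theta\le1,\qquad \kappa\ge ka,\qquad \frac{1-d\theta}\kappa=\frac{1-a\theta}{ka}, \tag{A1}$$

and $a\theta=1$ only when $d=D_c$. Both $\theta$ and $\kappa$ are locally Lipschitz in $\hat D$. For $x_2>c_a$ we also have

$$N=1+(\kappa-d)\theta+\frac{\kappa\,(x_1-\rho(c_a))}h. \tag{A2}$$

**Lemma A.1.** On $x_1\ge0$, $x_2>0$, the law (7) is well defined and satisfies $0\le s\le\bar s\le1$. It is locally Lipschitz in $(x,\hat D)$ off $\Sigma$.

*Proof.* Let $x_2>c_a$. If $e>0$, then $N>0$. If $e\le0$, put $K=1/\theta\ge a$. Then

$$x_1+\frac{x_2^2}{2K}\le\rho(c_a)+\frac{c_a^2}{2K}\le K+\frac32K^{1/3}\le K+\frac K{x_2}+\frac{x_2^2}{2K},$$

where the last step is the arithmetic-geometric mean inequality. Equality throughout would require $K=a$ and $x_2=c_a$. Hence $\Delta=\theta x_2(K+K/x_2-x_1)>0$.

Thus $N_+$ and $\Delta_+$ never vanish together, and

$$s=\frac{\bar sN_+}{\max\{N_+,\bar s\Delta\}}$$

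is locally Lipschitz for $x_2>c_a$.

Since $\rho(x_2)\ge2x_2$, we have $\bar s=1$ on and near the set $x_1\ge\rho(x_2)$. So $s\le\bar s$ also holds for $x_2\le c_a$.

Finally, approach a point with $x_2=c_a$ and $x_1\ne\rho(c_a)$ from $x_2>c_a$. By (A2), $N$ tends to infinity with the sign of $x_1-\rho(c_a)$. Hence $s$ is identically $0$ or identically $1$ near that point. ∎

**Lemma A.2.** Let $0<\ell<D_c$. Let $D(t)\in[0,\ell]$ be measurable, and let $\hat D(t)$ be continuous with $a(t)\ge\ell$. Every solution of (1), (7) with $x(0)\in\mathcal R_\ell$ exists for all $t\ge0$, is bounded, and satisfies

$$\inf_tm_\ell>0,\qquad 0<x_1\le\max\{x_1(0),\ \sup_t\rho(c_{a(t)})\},\qquad x_2\ge\min\{x_2(0),c_\ell\}.$$

Moreover, $x_2\ge c_\ell$ after a finite time.

*Proof.* The values of $d$ for which $a\ge\ell$ form a compact interval $J$. Since $s\le\bar s$, we have $\dot x_1\ge-x_1$, so $x_1$ stays positive.

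*Step 1: the margin.* Suppose $m_\ell>0$. If $x_2\le c_\ell$, then

$$x_1>b_\ell(x_2)\ge\rho(c_\ell)\ge\rho(x_2),$$

so $s=1$. By (4), $\dot m_\ell\ge0$. Also

$$\dot x_2\ge x_1-\ell/x_2>m_\ell. \tag{A3}$$

If $x_2>c_\ell$, then by (4) the inequality $\dot m_\ell<0$ requires $s>0$ and $z_\ell<0$. Assume both. Then $x_1<\ell(1+1/x_2)<\rho(x_2)$, so $s>0$ forces $x_2>c_a$ and $N>0$. By (A1), $e>-(1-a\theta)h/(ka)$. Therefore

$$m_a=e+\frac{1-a\theta}a\,h>\eta h,\qquad \eta:=\Big(1-\frac1k\Big)\frac{1-a\theta}a\ge0 .$$

On the other hand, $z_a\le z_\ell<0$ and $h\ge c_a(x_2-c_a)$, so (3) gives $m_a<3h^2/(2ac_a^2)$. The two bounds imply $h>\frac23ac_a^2\eta$, and hence $m_a>\frac23ac_a^2\eta^2$.

For $x_2\ge c_a$, the explicit formula gives $b_a-b_\ell\ge a-\ell$. Consequently

$$m_\ell>\varepsilon:=\min_{d\in J}\Big(a-\ell+\tfrac23ac_a^2\eta^2\Big).$$

Here $\varepsilon>0$, because $\eta$ vanishes only when $a=D_c>\ell$.

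We have shown that $\dot m_\ell\ge0$ almost everywhere on $\{0<m_\ell\le\varepsilon\}$. Thus $m_\ell\ge\min\{m_\ell(x(0)),\varepsilon\}$. Both claims on $x_2$ now follow from (A3).

*Step 2: boundedness.* If $x_2>c_a$ and $N\ge1$, then $\Delta\le1+x_2$ gives

$$\dot x_1\le-\min\{x_1,x_2,N-1\}. \tag{A4}$$

Suppose $x_1>\rho(c_a)$. Either $x_2\le c_a$ and $s=1$, or $x_2>c_a$ and $N>1$ by (A2). In both cases $\dot x_1\le0$. This proves the stated bound on $x_1$, which we call $M$.

By (A1), $(\kappa-d)\theta$ has a positive minimum on $J$. By (A2) and (A4), there are therefore $\nu>0$ and $Q>x_{2\star}$ such that $\dot x_1\le-\min\{x_1,\nu\}$ whenever $x_2\ge Q$. Put

$$W=y+\max\{1,M/\nu\}\,x_1 .$$

Since $\dot y\le x_1\le M$, we have $\dot W\le0$ for $x_2\ge Q$. For $x_2\le Q$, the function $W$ is bounded. Hence the solution is bounded. On finite intervals it stays away from both axes, so it exists for all time. ∎

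**Lemma A.3.** Let $D_\infty\in[D_-,D_c)$ be positive, and write $x_\star=x_\star(D_\infty)$.

(i) There are a positive definite quadratic form $V$ in $x-x_\star$ and constants $\alpha,\beta>0$ such that

$$\dot V\le-\alpha V+\beta\big(|D-D_\infty|^2+|\hat D-D_\infty|^2\big)$$

along (1), (7), whenever $(x,D,\hat D)$ is close to $(x_\star,D_\infty,D_\infty)$.

(ii) Under the hypotheses of Lemma A.2, if $D(t)\to D_\infty$ and $\hat D(t)\to D_\infty$, then $x(t)\to x_\star$.

*Proof.* Call the closed loop with $D=\hat D\equiv D_\infty$ the *frozen system*. For it, $d=D\le a<D_c$ and $1-D\theta>0$. Write

$$z=z_D=e+\psi(x_2),\qquad \psi(x_2):=r(x_2)-D-\frac D{x_2}.$$

On $[c_D,c_a]$ we have $\psi=(1+1/x_2)(x_2^{3/2}-D)$. On $[c_a,\infty)$, $\psi$ is strictly concave, with $\psi(c_a)\ge0=\psi(x_{2\star})$. Therefore

$$\psi>0\ \text{ on }(c_D,x_{2\star}),\qquad \psi<0\ \text{ on }(x_{2\star},\infty),\qquad \psi'(x_{2\star})<0. \tag{A5}$$

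For $x_2>c_a$, the frozen system satisfies

$$\dot e=1-D\theta-s\Delta,\qquad \Delta=(1+x_2)(1-D\theta)-\theta x_2z, \tag{A6}$$

$$\dot z=\Big(1-\frac{D^2}{x_2^3}\Big)\big(1-s(1+x_2)\big)+\frac{sDz}{x_2^2}. \tag{A7}$$

*Proof of (i).* At $x_\star$ we have $N/\Delta=1/(1+x_{2\star})\in(0,\bar s)$, so $s=N/\Delta$ nearby. In the coordinates $(e,x_2)$ the frozen system is

$$\dot e=-\frac\kappa h\,e,\qquad \dot x_2=\frac{\psi(x_2)+(1+\kappa x_1/h)\,e}\Delta .$$

Its Jacobian at $x_\star$ is triangular, with negative eigenvalues $-\kappa/h$ and $\psi'/\Delta$. Let $V$ be a quadratic Lyapunov function for the linearization in $x$. The vector field is locally Lipschitz in $(D,\hat D)$, so Young's inequality gives (i).

*Proof of (ii).* Let $\Omega$ be the $\omega$-limit set of $x(\cdot)$. By Lemma A.2 it is nonempty and compact, and on it $x_1\ge0$, $x_2\ge c_\ell$ and $m_\ell>0$. Since $D_\infty\le\ell$, it lies in $\{x_2\ge c_{D_\infty}\}$ and does not contain $p_{D_\infty}$.

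It suffices to prove that $x_\star\in\Omega$. The solution then enters every neighbourhood of $x_\star$ at arbitrarily late times, and (i) gives convergence.

Take time shifts tending to infinity. Along a subsequence, the shifted states converge locally uniformly and the shifted controls converge weak-$*$. System (1) is affine in $s$, the law (7) is continuous off $\Sigma$, and every $s\in[0,1]$ is allowed on $\Sigma$. The limit is therefore a solution of the frozen system that is defined on $\mathbb R$ and lies in $\Omega$. Steps 1 and 2 apply to any such solution.

*Step 1: $e\ge0$.* Suppose $e<0$. If $x_2<c_a$, then $s=0$ and $\dot e=1+\rho'(x_2)D/x_2\ge1$. Times with $x_2=c_a$ are isolated, because $\dot x_2<0$ there. If $x_2>c_a$, then $s\Delta\le N_+$, and (A6) gives

$$\dot e\ge\min\{1-D\theta,\ \kappa|e|/h\}.$$

By compactness there is $\mu>0$ with $\dot e\ge\mu|e|$ almost everywhere on $\{e<0\}$. A negative value of $e$ would thus grow without bound in backward time, which is impossible.

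So $e\ge0$. By (A5), and since $p_D\notin\Omega$,

$$z=0\quad\Longrightarrow\quad x_2\ge x_{2\star}>c_a. \tag{A8}$$

*Step 2: $z\to0$.* If $z\ge0$ and $x_2>c_a$, then $N\ge1-D\theta$ and $\Delta\le(1+x_2)(1-D\theta)$. Hence $s\ge1/(1+x_2)$, and (A7) gives $\dot z\le Dz/x_2^2$. By (A8) and Gronwall's inequality, $z$ cannot pass from zero to a positive value. So $z$ is either always positive or eventually nonpositive.

Since $\dot y=z$ and $y$ is bounded, $z$ is integrable on $[0,\infty)$. It is also Lipschitz in time, so $z\to0$.

*Step 3: conclusion.* Taking time shifts once more gives a frozen solution in $\Omega$ with $z\equiv0$. By (A8) and (A7), $s=1/(1+x_2)$ along it. This value is less than $\bar s$, because $x_1=D+D/x_2>0$. Hence $N/\Delta=1/(1+x_2)$, and (A6) gives $N=1-D\theta$, that is, $e=0$. Then $\psi(x_2)=0$, so $x_2=x_{2\star}$ by (A5) and (A8). Thus $x_\star\in\Omega$. ∎

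## References

Anun, M., Ordonez, M., Zurbriggen, I. G., and Oggier, G. G. (2015). Circular switching surface technique: High-performance constant power load stabilization for electric vehicle systems. *IEEE Transactions on Power Electronics*, 30(8).

Burns, W. W., and Wilson, T. G. (1976). State trajectories used to observe and control DC-to-DC converters. *IEEE Transactions on Aerospace and Electronic Systems*, 12(6).

Cisneros, R., Fang, L., He, W., and Ortega, R. (2025). A new partial state-feedback IDA-PBC for two-dimensional nonlinear systems: Application to power converters with experimental results. arXiv:2510.01425.

De Doná, J. A., and Lévine, J. (2013). On barriers in state and input constrained nonlinear systems. *SIAM Journal on Control and Optimization*, 51(4).

Filippov, A. F. (1988). *Differential Equations with Discontinuous Righthand Sides*. Kluwer.

He, W., Liu, X., and Zhang, S. (2026). Practical consideration of power shaping control for DC-DC converters with a class of nonlinear load. arXiv:2612.17872.

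He, W., Ortega, R., Machado, J. E., and Li, S. (2017). An adaptive passivity-based controller of a buck-boost converter with a constant power load. arXiv:1712.07792. Published in *Asian Journal of Control*, 21(2).

He, W., Soriano-Rangel, C. A., Ortega, R., Astolfi, A., Mancilla-David, F., and Li, S. (2018). Energy shaping control for buck-boost converters with unknown constant power load. *Control Engineering Practice*, 74, 33–43.

He, W., Wang, X., Namazi, M. M., Zhou, W., and Guerrero, J. M. (2024). A reduced-order adaptive state observer for DC–DC converters with unknown constant power load. *Control Engineering Practice*, 143.

Onwuchekwa, C. N. (2011). *Analysis and Control of Power Converters with Instantaneous Constant-Power Loads*. PhD dissertation, University of Texas at Austin.

Ortega, R., Bobtsov, A., Pyrkin, A., and Aranovskiy, S. (2015). A parameter estimation approach to state observation of nonlinear systems. *Systems & Control Letters*, 85, 84–94.

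Soriano-Rangel, C. A., He, W., Mancilla-David, F., and Ortega, R. (2019). Voltage regulation in buck-boost converters feeding an unknown constant power load: An adaptive passivity-based control. arXiv:1909.04438.
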